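# Dimension-Free Approximation by Multivariate Neural Networks with Product Activation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one hidden layer networks whose neurons are products $\beta(a_1x_1+t_1)\cdots\beta(a_dx_d+t_d)$, as in multivariate neural network operators, but with all real parameters free. We find the exact order of their $L^2$ error on Barron's class, in the worst case over all dimensions. This is done for every nontrivial bounded $\beta$ of compact support that is piecewise an algebraic function of $t$, of an exponential, or of an elliptic function. With $N$ neurons only two orders occur, $N^{-1/2}$ and $1/\log N$, and the analytic continuation of $\beta$ decides between them. The truncated logistic sigmoid has the first order and the truncated hyperbolic tangent has the second. The lower bounds allow arbitrarily large parameters. If in addition $\beta\ge0$, the logarithmic lower bound extends to normalized networks in the uniform norm. If their coefficients are averages of samples, their worst uniform error is at least of order $1/\sqrt{\log N}$ in both cases.

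**2020 AMS Mathematics Subject Classification:** 41A25, 41A30, 41A46, 41A63.

**Keywords and Phrases:** multivariate neural network approximation, product activation, truncated sigmoid, Barron class, curse of dimensionality.

## 1 Introduction

The usual multivariate neural network operators are built from one function $\beta$ of a real variable. Their neurons are the products

$$b_k(x)=\prod_{j=1}^d\beta(a_{kj}x_j+t_{kj}),\qquad x\in\mathbb R^d,\tag{1}$$

and these are combined into a network or a normalized network,

$$\sum_{k=1}^Nc_kb_k(x)\qquad\text{or}\qquad\frac{\sum_{k=1}^Nc_kw_kb_k(x)}{\sum_{k=1}^Nw_kb_k(x)}.\tag{2}$$

Such operators go back to Cardaliaguet and Euvrard [6]; see also Costarelli and Spigler [8]. Anastassiou [1] proved Jackson type inequalities for three perturbed normalized operators with compactly supported activation. His examples of $\beta$ are the characteristic function, the hat function, and the truncated logistic, $\tanh$, $\operatorname{erf}$ and Gompertz functions. His bounds do not depend on the shape of the activation. However, the neurons fill a grid, so their number is exponential in $d$.

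For ridge neurons $\sigma(a\cdot x+t)$, Barron [2] found a class of functions on which every sigmoid gives the error $O(N^{-1/2})$ in all dimensions. Siegel and Xu [16] treated more general $\sigma$. We ask whether the neurons (1) share this property once they are released from the grid, and whether the shape of $\beta$ is then still irrelevant.

The upper bounds that we know for general bump functions either concern classes defined through the activation [10], or have exponents that deteriorate with $d$ [9], [14]. Exponential lower bounds are known for the parity function, with Boolean conjunctions [3] and with Gaussians of one width centered at the vertices of the cube [4]. They do not cover an analytic $\beta$ with free widths and centers. Tensor rank gives no obstruction for a plane wave either, since it is a sum of two complex products; compare [5].

Let $E_N(\beta)$ be the worst $L^2$ error of the best network with $N$ neurons on Barron's class, over all dimensions and probability measures. For every compactly supported $\beta$ in the class $\mathcal A$ of Definition 1, we prove in Theorem 11 that

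$$E_N(\beta)\asymp\begin{cases}N^{-1/2},&\text{if }\beta\text{ has a steep piece},\\ 1/\log N,&\text{otherwise}.\end{cases}\tag{3}$$

A piece is steep if it is a nonzero algebraic function of $z=e^{\kappa t}$ with a zero or a pole over $z=0$ or $z=\infty$. The logistic function is steep and $\tanh$ is not, although for ridge networks the two are interchangeable. The upper bound holds more generally, and it gives polynomial rates for $\operatorname{erf}$ and the Gompertz function. So each example of [1] is placed on one side or the other.

Our upper bounds need free widths and unrestricted coefficients. Theorems 13 and 14 give lower bounds for normalized networks, including those with sample coefficients.

We borrow several ideas. Differentiation in the inner weights is used as in Leshno et al. [12], and the sampling argument is Maurey's [15], [2]. Writing a polynomial as a determinant is due to Valiant [17]. Rank bounds of this kind are known to multiply under tensor products [7], and random restriction is standard in circuit complexity. What we add is a polynomial identity that separates the factors of the neurons from exponentials, and a normalization of the rank bound that survives a constant approximation error.

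## 2 Basics

Throughout, $\beta:\mathbb R\to\mathbb R$ is a locally bounded Borel function that is not zero almost everywhere. Positive constants $c,C$ may depend on $\beta$, but never on $d$, $N$ or the approximated function.

Let $I_d=[-1,1]^d$. Let $\Sigma_N$ be the set of sums $\sum_{k\le N}c_kb_k$ on $I_d$, with arbitrary real $c_k,a_{kj},t_{kj}$. A *normalized network* is a quotient as in (2), where $\beta\ge0$, $w_k\ge0$ and the denominator is positive on $I_d$.

Barron's class $\mathcal B_d$ consists of the functions

$$f(x)=f(0)+\int\big(\cos(\xi\cdot x+\alpha)-\cos\alpha\big)\,d\nu(\xi,\alpha),\qquad \nu\ge0,\quad\int\|\xi\|_1\,d\nu\le1.\tag{4}$$

With $\mu$ running over the probability measures on $I_d$, we put

$$E_N(\beta)=\sup_{d\ge1}\ \sup_\mu\ \sup_{f\in\mathcal B_d}\ \inf_{G\in\Sigma_N}\|f-G\|_{L^2(\mu)}.\tag{5}$$

The symbols $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to the uniform probability measure on $I_d$.

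**Definition 1** *We write $\beta\in\mathcal A$ if finitely many breakpoints divide $\mathbb R$ into open intervals, called pieces, on each of which $\beta$ is real analytic and satisfies an equation*

$$\Phi(z(t),\beta(t))=0.\tag{6}$$

*Here $\Phi$ is an irreducible complex polynomial, and $z(t)$ is $t$, or $e^{\kappa t}$ with $\kappa\in\mathbb C\setminus\{0\}$, or a Weierstrass function $\wp(t)$. Both $\Phi$ and $z$ may depend on the piece.*

*A piece is steep if $\beta\not\equiv0$ on it, $z(t)=e^{\kappa t}$, and some branch $y(z)$ of $\Phi(z,y)=0$ tends to $0$ or $\infty$ as $z\to0$ or as $z\to\infty$.*

The functions in (6) are those of Weierstrass's classification of functions with an algebraic addition theorem.

**Example 2** *The following functions and their truncations belong to $\mathcal A$.*

*(i) The characteristic function, the hat function, the B-splines, $1/(1+t^2)$ and $t/\sqrt{1+t^2}$. Here $z=t$, so no piece is steep.*

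*(ii) The function $\tanh t=(z-1)/(z+1)$, with $z=e^{2t}$. Its limits are $\pm1$, so it is not steep.*

*(iii) The logistic function $z/(1+z)$ and $\operatorname{sech}t=2z/(1+z^2)$, with $z=e^t$. Both are steep.*

The next remark isolates the property behind the fast rate.

**Remark 3** Let $m\ge1$. We say that $\beta$ has *property $(E_m)$* if it is analytic and without zeros on some open interval $\Omega$, and $u=\beta'/\beta$ satisfies two conditions there:

(a) the field $\mathbb C(u,u',u'',\dots)$ has transcendence degree at most $m$;

(b) analytic continuation of $u$ along suitable paths reaches points $t_n\in\mathbb C$ with $u(t_n)\ne0$ and

$$u^{(i)}(t_n)/u(t_n)^{i+1}\to0\quad(n\to\infty),\qquad\text{for every }i\ge1.\tag{7}$$

I) *A steep piece gives $(E_1)$.* The field $\mathbb C(e^{\kappa t},\beta)$ has transcendence degree one and is closed under differentiation, which gives (a). Since $\Phi$ is irreducible, every branch is reached by continuation along a path in $z\ne0$, and this path lifts to the $t$-plane.

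Suppose the branch in Definition 1 lies over $z=0$. It has a Puiseux expansion $z^\gamma h(w)$, where $w=z^{1/q}$, $h(0)\ne0$ and $\gamma\ne0$. Then $u$ is holomorphic in $w$, with value $\kappa\gamma$ at $w=0$. As $d/dt=(\kappa/q)\,w\,d/dw$, we get (7) by letting $w\to0$. The case $z=\infty$ is the same.

II) *Condition (b) holds if $\beta$ agrees on $\Omega$ with a transcendental entire function $h$.* By the Wiman–Valiron theorem [11], there are $t_n$ and $\lambda_n\ne0$ such that $h^{(i)}(t_n)/h(t_n)\sim\lambda_n^i$ for every $i$. So the Taylor coefficients of $\log\big(h(t_n+w/\lambda_n)/h(t_n)\big)$ tend to those of $w$, and (7) follows.

The lower bounds will be proved on small random grids.

**Remark 4** I) Fix integers $K\ge2$ and $R\ge1$, and put $\eta=2/(RK)$. Divide $[-1,1]$ into $R$ closed *blocks* of length $K\eta$. Choose a block uniformly, and then a point $\sigma$ uniformly in its first subinterval of length $\eta$. This gives a random set $\{\sigma+n\eta:0\le n<K\}$. Let $J\subset I_d$ be the product of $d$ independent such sets.

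We write $\langle\cdot,\cdot\rangle_J$ and $\|\cdot\|_{p,J}$ for the inner product and norms of the uniform probability measure on $J$. A uniform point of the random set $J$ is uniform in $I_d$, so

$$\mathbb E\langle g,h\rangle_J=\langle g,h\rangle.\tag{8}$$

Put

$$e_\omega(x)=e^{i\omega(x_1+\dots+x_d)/\eta},\qquad v_\omega=(e^{in\omega})_{n=0}^{K-1}.$$

On $J$, the function $e_\omega$ is a unimodular multiple of $v_\omega^{\otimes d}$.

II) Suppose that $\beta$ is differentiable outside a finite nonempty set $Z$, and that

$$|\beta'(t)|\le C\,|\beta(t)|/\operatorname{dist}(t,Z),\qquad t\notin Z.\tag{9}$$

This holds for every compactly supported $\beta\in\mathcal A$. Indeed, its nonzero pieces are bounded, and at each zero or endpoint $t_0$ a Puiseux expansion gives $\beta'/\beta=O(1/|t-t_0|)$. It also holds for the truncation of any function analytic on a closed bounded interval.

Call a block *$\delta$-flat* for a factor $g(x)=\beta(ax+t)$ if $\sup|g|\le(1+\delta)\inf|g|$ on it. If $a=0$, all blocks are flat. Otherwise, consider a block at least $l$ block lengths away from $\{x:ax+t\in Z\}$. By (9) and Gronwall's inequality, $\sup|g|\le e^{C/l}\inf|g|$ on it. At most $|Z|(2l+2)$ blocks are closer than that.

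Hence, given $\delta>0$, for all large $R$ the random block is $\delta$-flat with probability at least $1-\delta$, whatever $a$ and $t$ are.

Three algebraic lemmas complete the preparation. The first produces ridge polynomials at a cost that does not depend on $d$.

**Lemma 5** *Let $\beta$ have property $(E_m)$. If $g$ is a polynomial of degree at most $n$, $n\ge1$, and $\theta\in\mathbb R^d$, then $g(\theta\cdot x)$ is a uniform limit on $I_d$ of networks with at most $Cn^{m+1}$ neurons.*

**Proof.** Put $p_i(x)=\sum_j(\theta_jx_j)^i$. For $t\in\Omega$ and small $a$,

$$\Psi(a,t;x):=\beta(t)^{-d}\prod_{j=1}^d\beta(a\theta_jx_j+t)=\exp\Big(\sum_{i\ge1}\frac{a^i}{i!}u^{(i-1)}(t)\,p_i(x)\Big).$$

The coefficient of $a^k$ is

$$\Psi_k(t;x)=\sum_{\lambda}\gamma_\lambda\,u_\lambda(t)\prod_ip_{\lambda_i}(x),\qquad u_\lambda=\prod_iu^{(\lambda_i-1)}.\tag{10}$$

Here $\lambda$ runs over the partitions of $k$, and the $\gamma_\lambda$ are numerical constants. The partition $(1,\dots,1)$ contributes $u^k(\theta\cdot x)^k/k!$. Let $V_k$ be the span of the functions $u_\lambda$.

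*First, $u^k$ is not a linear combination of the other $u_\lambda$.* Such a relation would persist under analytic continuation. Dividing it by $u^k$ and using (7), we would get $1=0$.

*Second, $\dim V_k\le Ck^m$ for $k\ge1$.* By (a) there is a nontrivial polynomial relation $H(u,\dots,u^{(p)})=0$. Choose $p$ minimal, and then the degree in the last variable minimal. The partial derivative $S$ of $H$ in that variable, evaluated at $(u,\dots,u^{(p)})$, is then not identically zero.

Differentiating the relation shows that the ring $\mathbb C[u,\dots,u^{(p)},1/S]$ is closed under differentiation. Each differentiation raises the degree in these generators by at most a constant. So every $u_\lambda$ has degree at most $Ck$. The ring is a finitely generated domain of transcendence degree at most $m$, so its Hilbert function is $O(k^m)$. This proves the second claim.

Let $D=\max_{k\le n}\dim V_k$. By analyticity, for almost every $(t_1,\dots,t_D)\in\Omega^D$, evaluation at these points is injective on all of $V_0,\dots,V_n$. Fix such points. By the first claim, some real combination of these evaluations equals $k!$ on $u^k$ and vanishes on the other $u_\lambda$. Applying it to (10) shows that $(\theta\cdot x)^k$ is a combination of the functions $\Psi_k(t_i;x)$, $i\le D$.

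Finally, each $\Psi_k(t_i;\cdot)$ with $k\le n$ is the uniform limit, as $h\to0$, of divided differences of $\Psi(lh,t_i;\cdot)$, $0\le l\le n$. These are multiples of $(n+1)D$ neurons in all. ■

The second lemma shows that, without a steep piece, the factors obey an equation that exponentials violate.

**Lemma 6** *Let $\beta\in\mathcal A$ have no steep piece. There are $K$ and a homogeneous polynomial $P$ of positive degree on $\mathbb C^K$ such that $P(1,\zeta,\dots,\zeta^{K-1})\not\equiv0$, and*

$$P\big(\beta(t),\beta(t+a),\dots,\beta(t+(K-1)a)\big)=0\tag{11}$$

*whenever all the arguments lie in one piece. Also, $P$ vanishes on constant vectors.*

**Proof.** Fix a piece on which $\beta\not\equiv0$. Let $\Lambda$ be the group of periods of $z$. Then $\Gamma=\mathbb C/\Lambda$ is an algebraic group, namely $\mathbb C$, $\mathbb C^*$ or an elliptic curve, and $z$ is a rational function on it. Let

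$$\mathcal C=\{(t,y)\in\Gamma\times\mathbb C:\ z(t)\ne\infty,\ \Phi(z(t),y)=0\}.$$

We color the points of $\mathcal C$ with $y\ne0$ in finitely many colors, so that on each color class

$$C_0^{-1}|\ell(t)|^\gamma\le|y|\le C_0|\ell(t)|^\gamma.\tag{12}$$

The exponent $\gamma$ and the function $\ell$ depend only on the color. When $\gamma=0$ the power is read as $1$. The colors are chosen as follows.

Only finitely many $t_0\in\Gamma$ are poles of $z$, or zeros of the leading or the constant coefficient of $\Phi(z(t),\cdot)$. In a small punctured disc about such a point, the Puiseux expansions of the roots give (12) with $\ell(t)=t-t_0$ and finitely many exponents. If $\Gamma=\mathbb C$, they also give (12) near infinity, with $\ell(t)=t$. If $\Gamma=\mathbb C^*$, all exponents at the two ends are zero, because the piece is not steep. On the remaining points of $\mathcal C$ with $y\ne0$, $|y|$ is bounded above and below, and we take $\gamma=0$.

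We make the discs so small that $\ell$ maps each three-term progression of $\Gamma$ inside a disc to an arithmetic progression in $\mathbb C$.

By van der Waerden's theorem [18], for all large $K$, every coloring of $\{0,\dots,K-1\}$ with this many colors has a monochromatic three-term progression. For such $K$ let

$$X=\big\{(\lambda y_0,\dots,\lambda y_{K-1}):\ \lambda\in\mathbb C,\ t,a\in\Gamma,\ (t+na,y_n)\in\mathcal C\text{ for all }n\big\}.$$

By Chevalley's theorem $X$ is constructible. Hence its Euclidean closure $\overline X$ equals its Zariski closure [13], and it is an algebraic cone.

We claim that $(\zeta^n)_{n<K}\notin\overline X$ for large real $\zeta$. Otherwise some point of $X$ has $\frac12\le|\lambda y_n|\zeta^{-n}\le2$ for all $n$. Give $n$ the color of $(t+na,y_n)$, and take a monochromatic progression $n_1<n_2<n_3$. Along it $|y|$ grows by a factor of at least $\zeta/4$ at each step.

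For large $\zeta$, (12) then forces $\gamma\ne0$. It also forces the three nonzero values $\ell_1,\ell_2,\ell_3$ of $\ell$ to satisfy

$$|\ell_3|\ge3|\ell_2|\ge9|\ell_1|,$$

or the same in reverse order. This contradicts $\ell_1+\ell_3=2\ell_2$, and the claim follows.

So some homogeneous polynomial of positive degree vanishes on $X$ but not at $(\zeta^n)_{n<K}$. It satisfies (11) on our piece; at poles of $z$ this follows by continuity. It vanishes on constant vectors, as we see by taking $a=0$. Choose one $K$ for all nonzero pieces, and let $P$ be the product of their polynomials. On the zero pieces (11) is trivial. ■

The third lemma turns an equation into a loss of rank, with no loss in norm. We give $\mathbb C^K$ the inner product $\langle g,h\rangle=K^{-1}\sum g_n\overline{h_n}$.

**Lemma 7** *Let $P$ be homogeneous of degree $p\ge1$ on $\mathbb C^K$, and let $v$ be a unit vector with $P(v)\ne0$. For every large $s$ there is a linear map $M:\mathbb C^K\to\mathbb C^{s\times s}$ such that $M(g)$ is singular whenever $P(g)=0$, and*

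$$s^{-1}\operatorname{tr}M(g)=\langle g,v\rangle,\qquad s^{-1}\|M(g)\|_{HS}^2\le\|g\|^2.\tag{13}$$

**Proof.** Write $P(g)=T(g^{\otimes p})$ with $T$ linear. On the space $\bigoplus_{i=0}^{p-1}(\mathbb C^K)^{\otimes i}$, of dimension $s_0$, define $M_0(g)w=w'$ by

$$w_0'=T(w_{p-1}\otimes g),\qquad w_i'=\langle g,v\rangle w_i-w_{i-1}\otimes g\quad(1\le i<p).$$

This is linear in $g$. If $g\ne0$ and $P(g)=0$, the nonzero vector with components $w_i=\langle g,v\rangle^{p-1-i}g^{\otimes i}$ lies in the kernel of $M_0(g)$. If $M_0(v)w=0$, then $w_i=w_0v^{\otimes i}$ and $w_0P(v)=0$, so $w=0$. After multiplying by $M_0(v)^{-1}$, we may therefore assume that $M_0(v)$ is the identity.

For $s>s_0$ put

$$M(g)=M_0(g)\oplus\frac{s\langle g,v\rangle-\operatorname{tr}M_0(g)}{s-s_0}\,\mathrm{Id}_{s-s_0}.$$

The singularity and the trace formula are clear, and $M(v)=\mathrm{Id}_s$. If $g\perp v$, then $M(g)$ has trace zero, so it is orthogonal to $M(v)$. Moreover, for such $g$ and all large $s$,

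$$\|M(g)\|_{HS}^2\le\|M_0(g)\|_{HS}^2+|\operatorname{tr}M_0(g)|^2\le s\|g\|^2.$$

Pythagoras' theorem now gives (13) for all $g$. ■

## 3 Main Results

We begin with the analogue of Barron's theorem.

**Theorem 8** *Let $\beta$ have property $(E_m)$, and let $N\ge2$. Then*

$$E_N(\beta)\le CN^{-1/(m+1)}.\tag{14}$$

*Moreover, for every $f\in\mathcal B_d$ there is $G\in\Sigma_N$ with*

$$\|f-G\|_{\infty,I_d}\le C\sqrt{d\log N}\;N^{-1/(m+1)}.\tag{15}$$

**Proof.** For $\xi\ne0$ put $L=\|\xi\|_1$, $\theta=\xi/L$ and

$$g(y)=L^{-1}\big(\cos(Ly+\alpha)-\cos\alpha\big),\qquad|y|\le1.$$

Then $f=f(0)+\int g(\theta\cdot x)\,d\pi$, where $d\pi=L\,d\nu$ has mass at most one.

We have $\|g\|_\infty\le\min(1,2/L)$. For $n\ge6L$, the Taylor polynomial $T_n$ of $g$ at $0$ satisfies

$$\|g-T_n\|_\infty\le L^n/(n+1)!\le2^{-n}.$$

Let $l_0$ be the least integer $l\ge0$ with $2^l\ge6L$. Put $g_l=0$ for $l<l_0$, $g_{l_0}=T_{2^{l_0}}$, and $g_l=T_{2^l}-T_{2^{l-1}}$ for $l>l_0$. Then $g=\sum g_l$ and $\deg g_l\le2^l$. Since $2^{l_0}\le\max(1,12L)$, we also have $\sum2^l\|g_l\|_\infty\le C$.

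Set $f_l=\int g_l(\theta\cdot x)\,d\pi$ and $A_l=\int\|g_l\|_\infty\,d\pi$. Then

$$f=f(0)+\sum_{l\ge0}f_l,\qquad\sum_{l\ge0}2^lA_l\le C.\tag{16}$$

Fix $0<\varepsilon\le1/2$. The terms with $2^l>1/\varepsilon$ add up to at most $C\varepsilon$ uniformly, and we discard them.

Consider a remaining $l$ with $A_l>0$. Draw $(\xi,\alpha)$ from the law $A_l^{-1}\|g_l\|_\infty\,d\pi$. The random ridge polynomial $A_lg_l(\theta\cdot x)/\|g_l\|_\infty$ has mean $f_l$ and is bounded by $A_l$. Replace $f_l$ by the average of

$$n_l=\lceil A_l2^{-l}\varepsilon^{-2}\rceil$$

independent copies, independently for different $l$. By (16), the total sampling error $\Delta$ satisfies

$$\mathbb E\,\Delta(x)^2\le\sum A_l^2/n_l\le C\varepsilon^2,\qquad x\in I_d.\tag{17}$$

So some outcome has $\|\Delta\|_{L^2(\mu)}\le C\varepsilon$. By Lemma 5 and (16), the approximant is a uniform limit of networks whose number of neurons is at most

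$$1+C\sum_{2^l\le1/\varepsilon}\big(1+A_l2^{-l}\varepsilon^{-2}\big)2^{(m+1)l}\le C\varepsilon^{-(m+1)}.$$

This proves (14) for large $N$. For bounded $N$, the constant $f(0)$ has uniform error at most one.

For (15), Hoeffding's inequality and the last bound in (17) give

$$\mathbb P(|\Delta(x)|>\lambda\varepsilon)\le2e^{-c\lambda^2}.$$

By Markov's inequality for polynomials, $\Delta$ is Lipschitz for $\|\cdot\|_\infty$ with constant at most $2\sum_{2^l\le1/\varepsilon}4^lA_l\le C/\varepsilon$. Take a union bound over an $\varepsilon^2$-net with at most $(3/\varepsilon^2)^d$ points, with $\lambda=C\sqrt{d\log(1/\varepsilon)}$. This gives (15). ■

The two orders in (3) are the extreme possibilities for compactly supported activations.

**Theorem 9** *Let $N\ge2$. For every $\beta$ we have $E_N(\beta)\ge1/(8\pi\sqrt N)$. If $\beta$ has compact support, then $E_N(\beta)\le C/\log N$.*

**Proof.** Take $d=4N$ and

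$$f(x)=\frac1{4\pi N}\sum_{j=1}^{2N}\cos(\pi x_j)\cos(\pi x_{2N+j}).$$

Then $f\in\mathcal B_d$. As a kernel between the first and the last $2N$ variables, with uniform measures, $f$ has $2N$ singular values equal to $1/(8\pi N)$. Every $G\in\Sigma_N$ has rank at most $N$. Schmidt's theorem on best approximation of finite rank gives $\|f-G\|_2\ge\sqrt N/(8\pi N)$.

Now let $\beta$ have compact support. Call *atoms* the constant $1$ and the functions $\beta(ay+t)/\sup|\beta|$ on $[-1,1]$. A product of atoms, one in each variable, is a multiple of a neuron and is bounded by one. Say that a function has *cost* at most $A$ if it is an integral of such products against a complex measure of total variation at most $A$.

Choose $\xi_0\ne0$ with $\widehat\beta(\xi_0)=\int\beta(t)e^{-i\xi_0t}dt\ne0$. As in [16], we use the identity

$$e^{i\xi y}=\widehat\beta(\xi_0)^{-1}\int\beta(\xi y/\xi_0+t)\,e^{-i\xi_0t}\,dt.$$

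For $|y|\le1$, only $|t|\le C(1+|\xi|)$ contributes. So $e^{i\xi y}$ has cost at most $C(1+|\xi|)$.

It follows that $e^{i\xi y}-1$ has cost at most $C|\xi|$. For $|\xi|\ge1$ this is immediate. For $|\xi|<1$, multiply by a fixed smooth cutoff equal to one on $[-1,1]$. The Fourier transform of the product is $O(|\xi|(1+|w|)^{-3})$ at $w$, and Fourier inversion gives the bound.

In $d$ variables, $e^{i\xi\cdot x}-1$ therefore has cost at most

$$\prod_j(1+C|\xi_j|)-1\le C\|\xi\|_1e^{C\|\xi\|_1}.$$

In (4), the part with $\|\xi\|_1>L$ is at most $2/L$ uniformly. The rest of the integral has cost at most $Ce^{CL}$, and we may take the representing measure real. Sampling $N-1$ products, and adding the constant $f(0)$, gives an $L^2(\mu)$ error of at most

$$2/L+Ce^{CL}/\sqrt{N-1}.$$

Take $L=c\log N$ with $c$ small. ■

The central lower bound concerns a single plane wave. It places no restriction on the size of the parameters.

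**Theorem 10** *Let $\beta\in\mathcal A$ have no steep piece; compact support is not required. There are $\tau>0$ and $0<\rho<1$, depending only on $\beta$, with the following property. For all $d$, $N$ and $G\in\Sigma_N$, the function $W(x)=\cos\tau(x_1+\dots+x_d)$ satisfies*

$$\|W-G\|_2^2\ge\|W\|_2^2-N\rho^d\ge\tfrac14-N\rho^d.\tag{18}$$

**Proof.** Take $K$ and $P$ from Lemma 6. Choose $\omega>0$ with $P(v_\omega)P(v_{2\omega})\ne0$. Apply Lemma 7 to both vectors with the same $s$, and put $\rho=1-1/(2s)$. Let $B$ be the number of breakpoints. We use the grid $J$ of Remark 4 with any $R\ge\max(1,4B)$.

Let $g_{kj}\in\mathbb C^K$ be the vector of values of the $j$th factor of $b_k$ on the $j$th coordinate set of $J$. Call $(k,j)$ *regular* if $a_{kj}=0$, or if the map $y\mapsto a_{kj}y+t_{kj}$ sends the chosen block into one piece. In that case $P(g_{kj})=0$. At most $2B$ blocks fail this test, so $(k,j)$ is regular with probability at least $1/2$.

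Put $r_{kj}=1-1/s$ for regular pairs and $r_{kj}=1$ otherwise. Let $r=\sum_k\prod_jr_{kj}$. The coordinates are independent, so

$$\mathbb E\,r\le N\rho^d.\tag{19}$$

Let $M$ be the map that belongs to $v_\omega$. Apply $M^{\otimes d}$ to the restriction of $G$ to $J$. We obtain the matrix

$$\mathbf M=\sum_{k=1}^Nc_k\,M(g_{k1})\otimes\dots\otimes M(g_{kd}),\qquad\operatorname{rank}\mathbf M\le r\,s^d.$$

A tensor product of contractions between Hilbert spaces is a contraction. So (13) gives

$$s^{-d}\|\mathbf M\|_{HS}^2\le\|G\|_{2,J}^2,\qquad s^{-d}|\operatorname{tr}\mathbf M|=|\langle G,e_\omega\rangle_J|.$$

We also have $|\operatorname{tr}\mathbf M|\le(\operatorname{rank}\mathbf M)^{1/2}\|\mathbf M\|_{HS}$. The same reasoning applies to $2\omega$. Therefore

$$|\langle G,e_\omega\rangle_J|\le\sqrt r\,\|G\|_{2,J},\qquad|\langle G,e_{2\omega}\rangle_J|\le\sqrt r\,\|G\|_{2,J}.\tag{20}$$

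Put $\tau=\omega/\eta$, so that $W=\operatorname{Re}e_\omega$. Average (20) over $J$, using (8), (19) and the Cauchy–Schwarz inequality. This gives $|\langle G,W\rangle|\le\sqrt{N\rho^d}\,\|G\|_2$. Hence

$$\|W-G\|_2^2\ge\|W\|_2^2-2\sqrt{N\rho^d}\,\|G\|_2+\|G\|_2^2\ge\|W\|_2^2-N\rho^d.$$

Finally, $\|W\|_2^2=\frac12+\frac12\big(\frac{\sin2\tau}{2\tau}\big)^d\ge\frac14$. ■

The three theorems combine into the dichotomy.

**Theorem 11** *Let $\beta\in\mathcal A$ have compact support, and let $N\ge2$. If $\beta$ has a steep piece, then*

$$cN^{-1/2}\le E_N(\beta)\le CN^{-1/2}.\tag{21}$$

*If it has none, then*

$$\frac c{\log N}\le E_N(\beta)\le\frac C{\log N}.\tag{22}$$

**Proof.** Remark 3 (I) and Theorem 8 give the upper bound in (21). Theorem 9 gives the lower bound in (21) and the upper bound in (22). For the remaining bound, take $d=\lceil\log(8N)/\log(1/\rho)\rceil$ in Theorem 10. Since $W/(\tau d)\in\mathcal B_d$, (18) gives $E_N(\beta)\ge1/(\sqrt8\,\tau d)$. ■

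**Corollary 12** *(to Theorems 8, 9 and 11) Let $\beta$ be one of the activations in [1, Example 1], with any fixed truncation interval.*

*(i) For the characteristic function, the hat function and $\tanh$, we have $E_N(\beta)\asymp1/\log N$.*

*(ii) For the logistic and Gompertz functions, we have $E_N(\beta)\asymp N^{-1/2}$.*

*(iii) For $\operatorname{erf}$, we have $cN^{-1/2}\le E_N(\beta)\le CN^{-1/3}$.*

**Proof.** Example 2 and Theorem 11 cover (i) and the logistic function. The other two functions are transcendental entire, so Remark 3 (II) applies. For the Gompertz function, $u$ is a multiple of an exponential, so $(E_1)$ holds. For $\operatorname{erf}$ we have $u'=-2tu-u^2$, so all derivatives of $u$ lie in $\mathbb C[t,u]$ and $(E_2)$ holds. Now use Theorems 8 and 9. ■

We turn to normalized networks. If $\beta\ge0$, each $\sum c_kb_k$ is the uniform limit of $\sum c_kb_k/(1+\delta\sum b_k)$ as $\delta\to0^+$. So (15) holds for normalized networks with one more neuron. Without a steep piece, normalization does not remove the exponential cost.

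**Theorem 13** *Let $\beta\in\mathcal A$ be nonnegative, with compact support and no steep piece. There are $\tau>0$ and $0<\rho<1$, depending only on $\beta$, with the following property. If a normalized network with $N$ neurons approximates $\cos\tau(x_1+\dots+x_d)$ within $1/4$ uniformly on $I_d$, then $N\ge\rho^{-d/6}/12$.*

**Proof.** We keep the notation of the proof of Theorem 10, where $K$, $\omega$ and $\rho$ do not depend on $R$. Choose $\delta>0$ with $1+\delta+\delta\sqrt K\le\rho^{-1/4}$. Then choose $R$ large enough for Remark 4 (II) as well, and put $\tau=\omega/\eta$.

Write the normalized network as $U/V$, with $V=\sum w_kb_k$. If $|U/V-W|\le1/4$, then

$$UW\ge V\big(W^2-\tfrac14\big)=V\big(\tfrac14+\tfrac12\operatorname{Re}e_{2\omega}\big).$$

Consequently, on every grid $J$,

$$\tfrac14\|V\|_{1,J}\le|\langle U,e_\omega\rangle_J|+\tfrac12|\langle V,e_{2\omega}\rangle_J|.\tag{23}$$

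Let $h_{kj}$ be the ratio of the quadratic mean of $g_{kj}$ to its arithmetic mean, with $h_{kj}=1$ if $g_{kj}=0$. We always have $h_{kj}\le\sqrt K$, and on a $\delta$-flat block $h_{kj}\le1+\delta$. So $H=\sum_k\prod_jh_{kj}$ satisfies $\mathbb E H\le N\rho^{-d/4}$. All terms of $V$ are nonnegative, so $\|V\|_{2,J}\le H\|V\|_{1,J}$.

By (19) and Markov's inequality, some $J$ has both $r\le3N\rho^d$ and $H\le3N\rho^{-d/4}$. Apply (20) to $U$ and to $V$, and use $|U|\le\frac54V$. Since $\|V\|_{1,J}>0$, (23) gives

$$\tfrac14\le\tfrac74\sqrt r\,H\le10N^{3/2}\rho^{d/4}.$$

The assertion follows. ■

When the coefficients are bounded, even a steep piece does not help a truncated activation.

**Theorem 14** *Let $\beta\ge0$ satisfy (9), and let $A\ge2$, $N\ge1$ and $d=\lceil108\log(NA)\rceil$. There is a plane wave $f\in\mathcal B_d$ such that every normalized network $G$ with $N$ neurons and $|c_k|\le A\|f\|_{\infty,\mathbb R^d}$ satisfies*

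$$\|f-G\|_{\infty,I_d}\ge\frac c{\sqrt{\log A\,\log(NA)}}.\tag{24}$$

**Proof.** Use Remark 4 with $K=2$ and $\delta=1/16$; this fixes $R$ and $\eta$. A given neuron has more than $d/2$ non-flat coordinates with probability at most $2^d16^{-d/2}=2^{-d}$. Since $N<2^d$, there is a grid $J$ on which every neuron has at least $d/2$ flat coordinates.

Define $\omega\in(0,1]$ by $\omega^2d=108\log A$. If $p,q\ge0$ are the two values of a flat factor, then $2pq\ge\frac49(p+q)^2$. For $\psi\in\{\omega,2\omega\}$ we have $1-\cos\psi\ge\omega^2/3$, so

$$|p+qe^{i\psi}|^2\le(p+q)^2\big(1-\tfrac4{27}\omega^2\big).$$

Multiplying over the coordinates, we obtain

$$|\langle b_k,e_\psi\rangle_J|\le e^{-\omega^2d/27}\|b_k\|_{1,J}=A^{-4}\|b_k\|_{1,J}.$$

Suppose that a normalized network with $|c_k|\le A$ is within $1/4$ of $W=\operatorname{Re}e_\omega$. Inequality (23) used only this assumption, and it now gives $\frac14\le(A+\frac12)A^{-4}$. This is false for $A\ge2$. So (24) holds for $f=W/L\in\mathcal B_d$, where

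$$L=\omega d/\eta\le C\sqrt{\log A\,\log(NA)}.\qquad■$$

**Note 15** The Stancu, Kantorovich and quadrature coefficients of [1] are averages of values of $f$. So Theorem 14 applies to them with $A=2$, whenever $\beta\ge0$ satisfies (9). No choice of centers, widths and perturbations then gives a dimension-free uniform rate better than $1/\sqrt{\log N}$. For the truncated logistic function, the rate (15) in normalized form cannot be reached with coefficients bounded by a fixed power of $N$ times $\|f\|_\infty$.

**Note 16** Theorem 11 does not classify activations outside $\mathcal A$, and the exact order for $\operatorname{erf}$ remains open. One further bound follows from the same proofs. Suppose that $\beta$ is analytic on some interval and satisfies no algebraic differential equation there. Then the functions $u_\lambda$ in (10) are linearly independent, and their number is at most $e^{C\sqrt k}$. The proofs of Lemma 5 and Theorem 8 then give the error $C\varepsilon$ with $e^{C/\sqrt\varepsilon}$ neurons. Hence $E_N(\beta)\le C/\log^2N$ for every such $\beta$.

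## References

[1] G.A. Anastassiou, *Approximations by multivariate perturbed neural network operators*, manuscript, 2014.

[2] A.R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inform. Theory, 39 (1993), 930-945.

[3] S. Basu, N. Bhatnagar, P. Gopalan and R.J. Lipton, *Polynomials that sign represent parity and Descartes' rule of signs*, Comput. Complexity, 17 (2008), 377-406.

[4] Y. Bengio, O. Delalleau and N. Le Roux, *The curse of highly variable functions for local kernel machines*, Adv. Neural Inform. Process. Systems, 18 (2006), 107-114.

[5] G. Beylkin and M.J. Mohlenkamp, *Algorithms for numerical analysis in high dimensions*, SIAM J. Sci. Comput., 26 (2005), 2133-2159.

[6] P. Cardaliaguet and G. Euvrard, *Approximation of a function and its derivative with a neural network*, Neural Networks, 5 (1992), 207-220.

[7] M. Christandl, A.K. Jensen and J. Zuiddam, *Tensor rank is not multiplicative under the tensor product*, Linear Algebra Appl., 543 (2018), 125-139.

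[8] D. Costarelli and R. Spigler, *Multivariate neural network operators with sigmoidal activation functions*, Neural Networks, 48 (2013), 72-77.

[9] M. Daniels and P. Rigollet, *Splat regression models*, arXiv:2511.14042.

[10] F. Girosi and G. Anzellotti, *Rates of convergence for radial basis functions and neural networks*, in: Artificial Neural Networks for Speech and Vision, Chapman & Hall, London, 1993.

[11] W.K. Hayman, *The local growth of power series: a survey of the Wiman-Valiron method*, Canad. Math. Bull., 17 (1974), 317-358.

[12] M. Leshno, V.Y. Lin, A. Pinkus and S. Schocken, *Multilayer feedforward networks with a nonpolynomial activation function can approximate any function*, Neural Networks, 6 (1993), 861-867.

[13] D. Mumford, *Algebraic Geometry I: Complex Projective Varieties*, Springer, Berlin, 1976.

[14] H.D. Nguyen, T. Nguyen, J. Westerhout and X. Guo, *Approximation rates for finite mixtures of location-scale models and fast least-squares estimators*, arXiv:2508.10612.

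[15] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980-1981, École Polytechnique, Exp. 5.

[16] J.W. Siegel and J. Xu, *Approximation rates for neural networks with general activation functions*, Neural Networks, 128 (2020), 313-321.

[17] L.G. Valiant, *Completeness classes in algebra*, Proc. 11th ACM Symposium on Theory of Computing (1979), 249-261.

[18] B.L. van der Waerden, *Beweis einer Baudetschen Vermutung*, Nieuw Arch. Wisk., 15 (1927), 212-216.
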